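# A One-Bit Threshold for the Aggregation and Exact Unlearning of Gibbs Probability Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized log-linear combinations of Gibbs probability measures aggregate training datasets when their coefficients are positive, and can unlearn datasets exactly when some coefficients are negative. This paper determines when the relative entropies $\gamma_1,\dots,\gamma_K$ of the combined measures, with respect to a Gaussian reference measure, bound that of the result. For convex objective functions, a bound exists if and only if $e^{-\gamma_i}+e^{-\gamma_j}>1$ for every pair of measures of which at least one has a positive coefficient. For equal relative entropies, the threshold is therefore one bit, whatever the dimension and the number of clients. Below it, the largest relative entropy of the normalized geometric mean of $K$ measures is $K\,\mathsf C(\gamma)+O(\sqrt K)$ for an explicit function $\mathsf C$. That of their normalized product is $K^2\gamma+O(K^{3/2})$. At the threshold, two data points and a hinge loss in dimension one rule out every bound, for both aggregation and unlearning.

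## I. Introduction

The relative entropy of a Gibbs algorithm with respect to its reference measure quantifies how far training has moved the algorithm. It is the complexity term in PAC-Bayesian bounds [2] and the regularizer in the variational problem that the algorithm solves [3].

Bermudez, Perlaza, and Esnaola [1] show that nesting and normalized log-linear combinations of Gibbs measures reproduce centralized training and achieve exact unlearning. They represent these operations by relative-entropy neighborhoods of the reference measure. For a combination of two measures, they draw three possible orderings of the radii [1, Section IV-B], but give no inequality among them. The present work determines how far this representation can be improved to a quantitative one when the reference measure is Gaussian and the losses are convex.

### A. Normalized Log-Linear Combinations

Theorem 1 gives a necessary and sufficient condition for the radii of the combined measures to bound the radius of the result. It covers any number of measures and coefficients of either sign. Theorem 2 gives explicit bounds for aggregation, which agree to first order for geometric means and for products. Theorem 3 shows that, without convexity, the threshold falls from one bit to order $1/K$ for geometric means and to zero for products.

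The closest earlier inequalities concern a single measure or a chain of measures. A theorem of Chen [4], developed further in [5], compares the Rényi divergences of one measure that is log-concave relative to a Gaussian measure. It is one of the tools used here. A sharp relaxed triangle inequality for three Gaussian measures is given in [6]. These results do not control the overlap of separately trained measures, which is what produces the threshold.

### B. Intersections of Convex Sets

The overlap is controlled by Theorem 4, a dimension-free lower bound on the Gaussian measure of an intersection of convex sets in terms of their individual measures. Royen's correlation inequality [7], applied to the sets $\mathcal A\cap(-\mathcal A)$, gives such a bound when every set has measure greater than $1/2$. Theorem 4 covers all the cases in which a positive bound is possible, and it attains the optimal exponent when the measures are equal.

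Its proof relies on the correlation inequality of Nakamura and Tsuji [8] for centered log-concave functions. The use of exponential tilts to meet their centering condition is not claimed as new. Related tilted and entropic forms of that inequality appear in [9], and a similar tilting is used for half-spaces in [10].

### C. Organization of the Paper

Section II states the problem and the tools. Section III contains the main results, and Section IV their geometric basis. Section V applies them to learning and unlearning, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notation

Logarithms are natural, so one bit is $\log2$. The standard Gaussian measure on $\mathbb R^d$ is denoted by $Q$, and expectation under $Q$ by $\mathbb E$. Any other nondegenerate Gaussian reference reduces to $Q$ by an affine change of variables. The standard normal distribution function is $\Phi$, and $t_+=\max\{t,0\}$.

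Relative entropy is denoted by $D(\cdot\|\cdot)$ and binary entropy by $H_b$. The data-processing inequality implies that, for every Borel set $\mathcal A$,
$$D(P\|Q)\ge-P(\mathcal A)\log Q(\mathcal A)-H_b(P(\mathcal A)).\tag{1}$$

For reals $r<a$ and $t\ge0$, define
$$m(a,t)\triangleq\log\int_{-\infty}^a e^{tu}\,\mathrm d\Phi(u)=\frac{t^2}2+\log\Phi(a-t),\qquad I(a,r)\triangleq\sup_{t\ge0}\{rt-m(a,t)\}.$$
Restricting the integral to $[r,a]$ gives
$$m(a,t)\ge rt+\log\big(\Phi(a)-\Phi(r)\big).\tag{2}$$
Hence $I(a,r)\le-\log(\Phi(a)-\Phi(r))$. Applying (2) at a point of $(r,a)$ shows that $m(a,t)-rt\to\infty$ as $t\to\infty$. Since $\log\Phi$ is concave, $I(\cdot,r)$ is convex, and thus continuous, on $(r,\infty)$.

For $0<\gamma<\log2$, let $a=\Phi^{-1}(e^{-\gamma})>0$ and
$$\mathsf C(\gamma)\triangleq I(a,0)=\max_{t\ge0}\Big\{-\frac{t^2}2-\log\Phi(a-t)\Big\}.\tag{3}$$
The function $m(a,\cdot)$ is strictly convex and has a negative derivative at zero. The maximizer in (3) is therefore unique and positive, and it is denoted by $\sigma(\gamma)$. Moreover,
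$$\gamma\le\mathsf C(\gamma)\le-\log\big(e^{-\gamma}-\tfrac12\big).$$
Since $m(0,t)\to-\infty$ as $t\to\infty$, it also holds that $\mathsf C(\gamma)\to\infty$ as $\gamma\uparrow\log2$.

### B. Gibbs Probability Measures and Their Combinations

The Gibbs probability measure $P_h$ with objective function $h$ is defined by
$$\frac{\mathrm dP_h}{\mathrm dQ}=\frac{e^{-h}}{\mathbb E[e^{-h}]}.$$
The regularization factor is absorbed into $h$. A convex function $h:\mathbb R^d\to\mathbb R$ is bounded below by an affine function, so $P_h$ exists and $D(P_h\|Q)<\infty$.

Given $h_1,\dots,h_K$, write $P_k=P_{h_k}$ and $g_k=\log\frac{\mathrm dP_k}{\mathrm dQ}$. The normalized log-linear combination $S$ with coefficients $\alpha_1,\dots,\alpha_K$ is given by
$$\frac{\mathrm dS}{\mathrm dQ}=\frac{e^G}{\mathbb E[e^G]},\qquad G\triangleq\sum_{k=1}^K\alpha_kg_k.\tag{4}$$
It is the Gibbs measure with objective function $\sum_k\alpha_kh_k$ [1, Section III-B].

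**Definition 1 (Worst-case radius).** Let $K\ge2$, $\boldsymbol\alpha\in(\mathbb R\setminus\{0\})^K$, and $\boldsymbol\gamma\in(0,\infty)^K$. The quantity $\Gamma(\boldsymbol\alpha,\boldsymbol\gamma)$ is the supremum of $D(S\|Q)$ over all $d\ge1$ and all convex functions $h_1,\dots,h_K:\mathbb R^d\to\mathbb R$ such that $\sum_k\alpha_kh_k$ is convex and $D(P_k\|Q)\le\gamma_k$ for every $k$.

Convexity of $\sum_k\alpha_kh_k$ is automatic for positive coefficients. It also holds in exact unlearning with a convex loss, where this sum is a positive multiple of the empirical risk on the retained dataset.

### C. Auxiliary Inequalities

The first three lemmas state known results and their immediate consequences.

**Lemma 1 (Ehrhard [11]).** Let $F:\mathbb R^d\to\mathbb R$ be concave and nonconstant, and let $T(u)=Q(F\ge u)$. Then $\Phi^{-1}\circ T$ and $\log T$ are finite and concave on $\{T>0\}$.

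*Proof:* The function $F$ is unbounded below, so $T<1$. Ehrhard's inequality states that $\Phi^{-1}\circ Q$ is concave under Minkowski combinations of convex sets. Applying it to the superlevel sets of $F$ gives the first claim. The second follows because $\log\Phi$ is concave and increasing. ∎

**Lemma 2 (Chen [4]; see also [5, Section 3]).** For a concave function $g:\mathbb R^d\to\mathbb R$, the map $\beta\mapsto\beta^{-1}\log\mathbb E[e^{\beta g}]$ is concave on $(0,\infty)$.

Suppose that $e^g=\mathrm dP/\mathrm dQ$. At $\beta=1$, this map vanishes and has derivative $D(P\|Q)$. Thus,
$$\log\mathbb E[e^{\beta g}]\le\beta(\beta-1)D(P\|Q)\qquad\text{for all }\beta>0.\tag{5}$$
For a probability measure $R$ with $D(R\|Q)<\infty$, the Donsker–Varadhan inequality gives $\beta\int g\,\mathrm dR\le D(R\|Q)+\log\mathbb E[e^{\beta g}]$. Using (5) and optimizing over $\beta$ yields
$$\int g\,\mathrm dR\le2\sqrt{D(P\|Q)\,D(R\|Q)}-D(P\|Q).\tag{6}$$

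**Lemma 3 (Nakamura and Tsuji [8, Theorem 2.4 and Lemma 2.6]).** Let $f_1,\dots,f_K:\mathbb R^d\to[0,\infty)$ be log-concave, with $0<\mathbb E[f_k]<\infty$ and $\int zf_k(z)\,\mathrm dQ(z)=0$ for every $k$. Then
$$\mathbb E\Big[\prod_kf_k\Big]\ge\prod_k\mathbb E[f_k].$$

The examples in this paper use the following elementary lemma. It holds for any reference probability measure.

**Lemma 4.** Let $h\ge0$ be measurable, with $Q(h\le\varepsilon)>0$ for all $\varepsilon>0$. Then, for all $L>0$,
$$D(P_{Lh}\|Q)\le-\log\mathbb E[e^{-Lh}]\le-\log Q(h=0).$$
Moreover, $D(P_{Lh}\|Q)\to-\log Q(h=0)\in[0,\infty]$ as $L\to\infty$.

*Proof:* The inequalities follow from $\mathbf 1\{h=0\}\le e^{-Lh}\le1$. Also, $P_{Lh}(h>\varepsilon)\le e^{-L\varepsilon/2}/Q(h\le\varepsilon/2)\to0$. By (1), the limit inferior of the relative entropy is at least $-\log Q(h\le\varepsilon)$. Letting $\varepsilon\downarrow0$ gives the limit. ∎

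## III. Main Results

### A. The Threshold

**Theorem 1.** The radius $\Gamma(\boldsymbol\alpha,\boldsymbol\gamma)$ is finite if and only if
$$e^{-\gamma_i}+e^{-\gamma_j}>1\qquad\text{for all }i\ne j\text{ such that }\alpha_i>0.\tag{7}$$
If (7) fails, the supremum is already infinite for $d=1$, with each objective function a sum of at most two functions of the form $\theta\mapsto(y-x\theta)_+$.

*Proof:* See Appendix A. ∎

Although $S$ depends on all $K$ measures jointly, condition (7) involves only pairs. It depends on the coefficients only through their signs. If all the $\gamma_k$ equal $\gamma$ and some coefficient is positive, it reads $\gamma<\log2$. Thus, any number of measures with radii below one bit have a combination of bounded radius, whereas two measures with radius at most one bit need not.

### B. Growth Below the Threshold

**Theorem 2.** Suppose that $\alpha_k>0$ and $0<\gamma_k<\log2$ for all $k$. Let
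$$s=\sum_{k=1}^K\alpha_k\sqrt{\gamma_k},\qquad c=\sum_{k=1}^K\mathsf C(\gamma_k),\qquad\boldsymbol\sigma=\big(\sigma(\gamma_1),\dots,\sigma(\gamma_K)\big).$$
Then
$$\max\big\{s^2,\ c-\log(1+\|\boldsymbol\sigma\|)-3\big\}\ \le\ \Gamma(\boldsymbol\alpha,\boldsymbol\gamma)\ \le\ \Bigg(s+\sqrt{c+3\sum_{k=1}^K\alpha_k}\,\Bigg)^2.\tag{8}$$

*Proof:* See Appendix B. ∎

The two terms have different origins. The term $s^2$ arises when all clients shift the reference measure in the same direction. The term $c$ arises when each client excludes a half-space and these half-spaces surround a simplex. The geometric mean and the product each isolate one term, as substitution into (8) shows.

**Corollary 1.** Let all the $\gamma_k$ equal a fixed $\gamma\in(0,\log2)$. As $K\to\infty$,
$$\Gamma(\boldsymbol\alpha,\boldsymbol\gamma)=\begin{cases}K\,\mathsf C(\gamma)+O(\sqrt K)&\text{if }\alpha_1=\dots=\alpha_K=1/K,\\[2pt]K^2\gamma+O(K^{3/2})&\text{if }\alpha_1=\dots=\alpha_K=1.\end{cases}\tag{9}$$

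### C. Role of the Assumptions

The next theorem gives the corresponding threshold without convexity.

**Theorem 3.** Let all the $\alpha_k$ be positive, and let the supremum in Definition 1 be taken instead over all nonnegative measurable objective functions with $D(P_k\|Q)\le\gamma_k$.

1. If $\sum_k\alpha_k=1$, it is finite if and only if $\sum_k(1-e^{-\gamma_k})<1$.
2. If $\sum_k\alpha_k>1$, it is infinite.

*Proof:* See Appendix C. ∎

**Remark 1.** The Gaussian measure in Theorem 1 cannot be replaced by an arbitrary log-concave measure. Take the uniform measure on a triangle, with barycentric coordinates $\theta_1,\theta_2,\theta_3$, and let $h_k=L(\theta_k-\frac13)_+$. Each $h_k$ vanishes on a set of measure $5/9$, and all three vanish together at a single point. By Lemma 4, the three radii are at most $\log(9/5)<\log2$. The radius of every combination with positive coefficients nevertheless diverges as $L\to\infty$.

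## IV. Geometric Representation

Two geometric facts underlie Theorems 1 and 2. Their proofs do not use Section III. The first associates with each Gibbs measure a convex set on which its density is bounded below, and whose measure is at least the exponential of minus the radius.

**Lemma 5.** Let $h:\mathbb R^d\to\mathbb R$ be convex, $g=\log\frac{\mathrm dP_h}{\mathrm dQ}$, and $\delta=D(P_h\|Q)$. Then
$$Q(g\ge-\delta-3)\ge e^{-\delta}.$$

*Proof:* See Appendix D. ∎

The second fact bounds the measure of the intersection of such sets.

**Theorem 4.** Let $K\ge2$.

1. Let $\mathcal A_1,\dots,\mathcal A_K\subseteq\mathbb R^d$ be closed convex sets with $Q(\mathcal A_k)\ge\Phi(a_k)$. For every $r\ge0$ such that $-a_1<r<\min_{k\ge2}a_k$,
$$-\log Q\Big(\bigcap_{k=1}^K\mathcal A_k\Big)\le I(a_1,-r)+\sum_{k=2}^KI(a_k,r)<\infty.\tag{10}$$
In particular, if $Q(\mathcal A_k)\ge e^{-\gamma_k}$ with $0<\gamma_k<\log2$, the left-hand side is at most $\sum_k\mathsf C(\gamma_k)$.

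2. For any $\gamma_1,\dots,\gamma_K\in(0,\log2)$, there are closed half-spaces $\mathcal A_k\subset\mathbb R^K$ with $Q(\mathcal A_k)\ge e^{-\gamma_k}$ and
$$-\log Q\Big(\bigcap_{k=1}^K\mathcal A_k\Big)\ge\sum_{k=1}^K\mathsf C(\gamma_k)-\log(1+\|\boldsymbol\sigma\|)-3,\tag{11}$$
where $\boldsymbol\sigma=(\sigma(\gamma_1),\dots,\sigma(\gamma_K))$.

*Proof:* See Appendix E. ∎

Label the sets so that $a_1$ is smallest. An admissible $r$ in (10) then exists exactly when $a_i+a_j>0$ for all $i\ne j$, that is, when $\Phi(a_i)+\Phi(a_j)>1$. If this fails for one pair, two opposite half-spaces have an intersection of measure zero. This is the geometric source of condition (7).

## V. Supervised Machine Learning and Exact Unlearning

In this section, $h_k$ is the empirical risk on a dataset of size $n_k$, divided by a regularization factor $\lambda_k>0$. The loss is convex in the model $\theta$. The examples use $d=1$ and the hinge loss $\ell(x,y,\theta)=(y-x\theta)_+$.

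### A. Federated Learning

Let $n_0=\sum_kn_k$. The server recovers the centralized Gibbs algorithm with regularization factor $\lambda_0$ when $\alpha_k/\lambda_k=n_k/(n_0\lambda_0)$ [1, Section VI-B]. For datasets of equal size, the choices $\lambda_k=\lambda_0$ and $\lambda_k=K\lambda_0$ give the two cases of (9). In both cases, (8) is asymptotically the best bound on the centralized relative entropy that can be computed from the clients' bounds $\gamma_k$.

No such bound exists at one bit. Let two clients hold the data points $(1,0)$ and $(-1,0)$, respectively. By Lemma 4, each local algorithm has radius at most $\log2$, for every regularization factor. The centralized objective function is $|\theta|/(2\lambda_0)$, and its radius diverges as $\lambda_0\downarrow0$.

### B. Exact Machine Unlearning

Unlearning combines the algorithm trained on all the data, with a positive coefficient, and the algorithms trained on the deleted datasets, with negative coefficients. Suppose their radii are at most $\gamma_0$ and $\gamma_1,\dots,\gamma_J$, respectively. By Theorem 1, these numbers bound the radius after unlearning if and only if
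$$e^{-\gamma_0}+e^{-\gamma_j}>1\qquad\text{for all }j\in\{1,\dots,J\}.$$
No condition between two deleted datasets is needed.

For an example at the threshold, delete $(-1,0)$ and retain $(1,N)$. The calculation in Appendix A shows that, for large $N$, both measures in the combination have radius at most $\log2$. The retained algorithm has regularization factor $2\lambda_0$. Its radius tends to $1/(8\lambda_0^2)$ as $N\to\infty$, which is arbitrarily large for small $\lambda_0$.

### C. Discussion

Nesting has no threshold. Let $Q_1=Q,Q_2,\dots,Q_{K+1}$ be nested Gibbs measures whose cumulative objective functions are convex. Apply (6) with $P=Q_k$ and $R=Q_{k+1}$, and use $D(R\|P)=D(R\|Q)-\int g\,\mathrm dR$. This gives $D(R\|P)\ge(\sqrt{D(R\|Q)}-\sqrt{D(P\|Q)})^2$, and hence
$$\sqrt{D(Q_{K+1}\|Q)}\le\sum_{k=1}^K\sqrt{D(Q_{k+1}\|Q_k)}.$$
Nesting and log-linear combination produce the same measure [1, Section III-C]. The radii seen by the clients always bound the final radius in the first construction, but in the second they do so only under (7).

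## VI. Conclusion

For a Gaussian reference measure and convex objective functions, the representation of log-linear combinations by neighborhoods admits a quantitative form exactly under the pairwise condition (7). Below the one-bit threshold, the worst-case radius has been determined to first order for geometric means and products. Two questions remain open. The bounds in (8) can differ by a factor of about four when $s^2$ and $c$ are large and comparable. For negative coefficients, the finiteness of $\Gamma$ has been characterized, but its size has not.

## Appendix A: Proof of Theorem 1

### Necessity

Suppose that $\alpha_i>0$ and $e^{-\gamma_i}+e^{-\gamma_j}\le1$ for some $j\ne i$. Let $d=1$ and $a=\Phi^{-1}(e^{-\gamma_j})$, so that $1-\Phi(a)\ge e^{-\gamma_i}$. Set $h_k=0$ for $k\notin\{i,j\}$ and, for $L>0$,
$$h_j(\theta)=\frac L{|\alpha_j|}(\theta-a)_+.$$
Lemma 4 gives $D(P_j\|Q)\le\gamma_j$.

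*Case $\alpha_j>0$.* Set $h_i(\theta)=L(a-\theta)_+/\alpha_i$. Lemma 4 gives $D(P_i\|Q)\le\gamma_i$. The objective function of $S$ is $L|\theta-a|$. By the same lemma, $D(S\|Q)\to\infty$ as $L\to\infty$.

*Case $\alpha_j<0$.* For $N>\max\{a,0\}$, set
$$h_i(\theta)=\frac L{\alpha_i}\big[(\theta-a)_++(N-\theta)_+\big]=\frac L{\alpha_i}\big[(a-\theta)_++(\theta-N)_++N-a\big].$$
Additive constants do not change $P_i$. Lemma 4 and bounded convergence therefore give
$$\limsup_{N\to\infty}D(P_i\|Q)\le-\log\mathbb E\big[e^{-L(a-\theta)_+/\alpha_i}\big]<-\log(1-\Phi(a))\le\gamma_i.$$
Thus the constraint on $P_i$ holds for large $N$.

The objective function of $S$ is the convex function $L(N-\theta)_+$, so $\mathrm dS/\mathrm dQ$ is proportional to $e^{L\min\{\theta,N\}}$. Dominated convergence, with dominating function $(1+L|\theta|)e^{L\theta}$, gives $D(S\|Q)\to L^2/2$ as $N\to\infty$. Since $L$ is arbitrary, $\Gamma=\infty$.

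### Sufficiency

The argument uses the following lemma.

**Lemma 6.** For all $M>0$ and $p\in(0,1)$, there is a finite number $B(M,p)$, independent of $d$, such that every concave $F:\mathbb R^d\to\mathbb R$ with $Q(|F|\le M)\ge p$ satisfies $\mathbb E[e^{2F}]\le B(M,p)$.

*Proof:* The claim is clear for constant $F$. Otherwise, let $T(u)=Q(F\ge u)$ and $f=\Phi^{-1}\circ T$, and consider $u>2M$ with $T(u)>0$. Since $T(-M)\ge T(2M)+p$ and $\Phi$ is $1$-Lipschitz,
$$f(-M)-f(2M)\ge p,\qquad f(2M)\le\Phi^{-1}(1-p).$$
The function $f$ is concave by Lemma 1, and hence
$$T(u)\le\Phi\Big(\Phi^{-1}(1-p)-\frac{p\,(u-2M)}{3M}\Big).$$
This also holds when $T(u)=0$. Integrating this Gaussian tail against $2e^{2u}$, and using $T\le1$ for $u\le2M$, proves the lemma. ∎

Assume (7). In the following steps, a *constant* is a positive number that depends only on $\boldsymbol\alpha$ and $\boldsymbol\gamma$.

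*Step 1: overlap of a compatible family.* Let $\mathcal J$ be a set of indices such that $e^{-\gamma_i}+e^{-\gamma_j}>1$ for all distinct $i,j\in\mathcal J$. By Lemma 5, the closed convex set $\{g_k\ge-\gamma_k-3\}$ has measure at least $e^{-\gamma_k}$. By Theorem 4 and the paragraph following it, the intersection of these sets over $k\in\mathcal J$ has measure at least a constant $2p$. This is immediate if $|\mathcal J|\le1$.

Since $\mathbb E[e^{g_k}]=1$, Markov's inequality gives $Q(g_k>M)\le e^{-M}$. Choose $M\ge\max_k\gamma_k+3$ with $Ke^{-M}\le p$. Then
$$Q\big(|g_k|\le M\text{ for all }k\in\mathcal J\big)\ge p.\tag{12}$$

*Step 2: one negative coefficient at a time.* Let $\mathcal J_+$ and $\mathcal J_-$ be the sets of indices of the positive and negative coefficients, and let $G_+=\sum_{k\in\mathcal J_+}\alpha_kg_k$. The function $G$ in (4) is concave by Definition 1. For each $j\in\mathcal J_-$, the function
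$$U_j\triangleq G_++\alpha_jg_j=G+\sum_{i\in\mathcal J_-\setminus\{j\}}|\alpha_i|\,g_i$$
is therefore concave.

By (7), Step 1 applies to $\mathcal J_+$ and to each set $\mathcal J_+\cup\{j\}$. Hence there are constants $M_1$ and $p_1<1$ such that
$$Q(|G_+|\le M_1)\ge p_1\qquad\text{and}\qquad Q(|U_j|\le M_1)\ge p_1\quad\text{for all }j\in\mathcal J_-.$$
Lemma 6 gives $\mathbb E[e^{2U_j}]\le B(M_1,p_1)$.

*Step 3: all coefficients together.* Choose a constant $M_2$ such that
$$K\big(B(M_1,p_1)e^{-2M_2}+e^{-M_2}\big)\le p_1/2.$$
From the set $\{|G_+|\le M_1\}$, remove the sets $\{U_j>M_2\}$ and $\{g_j>M_2\}$ for all $j\in\mathcal J_-$. By Markov's inequality, the remainder has measure at least $p_1/2$. On the remainder,
$$-|\alpha_j|M_2\le\alpha_jg_j=U_j-G_+\le M_1+M_2\qquad\text{for all }j\in\mathcal J_-.$$
Consequently, $Q(|G|\le M_3)\ge p_1/2$ for a constant $M_3$. Jensen's inequality and Lemma 6 now give
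$$D(S\|Q)\le\log\frac{\mathbb E[e^{2G}]}{(\mathbb E[e^G])^2}\le\log B(M_3,p_1/2)+2M_3+2\log\frac2{p_1}.$$
The right-hand side depends only on $\boldsymbol\alpha$ and $\boldsymbol\gamma$. ∎

## Appendix B: Proof of Theorem 2

### Upper bound

Write
$$\eta=D(S\|Q),\qquad\delta_k=D(P_k\|Q)\le\gamma_k,\qquad\Delta=\sum_k\alpha_k\delta_k,\qquad\Psi(\beta)=\log\mathbb E[e^{\beta G}].$$
The proof compares an upper and a lower bound on $\Psi(\beta)$.

Applying (6) to each $g_k$, with $R=S$, gives
$$\eta+\Psi(1)=\sum_k\alpha_k\int g_k\,\mathrm dS\le2s\sqrt\eta-\Delta.$$
Applying (5) to the concave function $G-\Psi(1)$ gives $\Psi(\beta)\le\beta\Psi(1)+\beta(\beta-1)\eta$. Together, these inequalities yield
$$\Psi(\beta)\le2\beta s\sqrt\eta-2\beta\eta+\beta^2\eta-\beta\Delta\qquad\text{for all }\beta>0.\tag{13}$$

By Lemma 5, the closed convex set $\mathcal A_k=\{g_k\ge-\delta_k-3\}$ has measure at least $e^{-\delta_k}\ge e^{-\gamma_k}$. By Theorem 4, the intersection of these sets has measure at least $e^{-c}$. On the intersection, $G\ge-\Delta-3\sum_k\alpha_k$. Hence,
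$$\Psi(\beta)\ge-c-\beta\Delta-3\sum_k\alpha_k\qquad\text{for all }\beta\in(0,1].\tag{14}$$

If $\sqrt\eta\le s$, the upper bound in (8) holds. Otherwise, take $\beta=1-s/\sqrt\eta\in(0,1)$. The right-hand side of (13) becomes $-(\sqrt\eta-s)^2-\beta\Delta$. Comparison with (14) gives
$$(\sqrt\eta-s)^2\le c+3\sum_k\alpha_k,$$
which is the required bound.

### Lower bounds

Let $d=1$ and $h_k(\theta)=-\sqrt{2\gamma_k}\,\theta$. The measures $P_k$ and $S$ are Gaussian with unit variance and means $\sqrt{2\gamma_k}$ and $\sqrt2\,s$, respectively. Their relative entropies are $\gamma_k$ and $s^2$. Thus $\Gamma\ge s^2$.

Next, take the half-spaces in part 2 of Theorem 4, and let $h_k$ be $L$ times the distance to $\mathcal A_k$. This is a hinge function. Lemma 4 gives $D(P_k\|Q)\le\gamma_k$ for every $L$. It also gives $D(S\|Q)\to-\log Q(\bigcap_k\mathcal A_k)$ as $L\to\infty$. The second lower bound follows from (11). ∎

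## Appendix C: Proof of Theorem 3

Write $p_k=\mathrm dP_k/\mathrm dQ$.

*Part 1, finiteness.* Suppose that $\sum_k(1-e^{-\gamma_k})<1$. For $\varepsilon\in(0,\frac12)$, the set $\mathcal A_k=\{p_k\ge\varepsilon\}$ satisfies $P_k(\mathcal A_k)\ge1-\varepsilon$. By (1),
$$Q(\mathcal A_k)\ge\exp\Big(-\frac{\gamma_k+H_b(\varepsilon)}{1-\varepsilon}\Big).$$
By the union bound, there are $\varepsilon,q>0$, depending only on $\boldsymbol\gamma$, such that $Q(\bigcap_k\mathcal A_k)\ge q$.

Let $w=\prod_kp_k^{\alpha_k}$ and $Z=\mathbb E[w]$, so that $Z\ge\varepsilon q$. The arithmetic–geometric mean inequality gives $w\le\bar p\triangleq\sum_k\alpha_kp_k$. The function $u\log u$ is convex and at least $-1/e$, and therefore
$$\mathbb E[w\log w]\le\mathbb E[\bar p\,(\log\bar p)_+]\le\max_k\gamma_k+1/e.$$
It follows that $D(S\|Q)=-\log Z+\mathbb E[w\log w]/Z$ is bounded in terms of $\boldsymbol\gamma$.

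*Part 1, converse.* Suppose that $\sum_k(1-e^{-\gamma_k})\ge1$. For $\varepsilon\in(0,1)$, choose disjoint sets $\mathcal B_k$ of total measure $1-\varepsilon$, with $Q(\mathcal B_k)\le1-e^{-\gamma_k}$. Let $h_k=L\mathbf 1_{\mathcal B_k}$. By Lemma 4, the constraints hold and $D(S\|Q)\to\log(1/\varepsilon)$ as $L\to\infty$. Since $\varepsilon$ is arbitrary, the supremum is infinite.

*Part 2.* Let $A=\sum_k\alpha_k>1$. For $n\ge2$, choose a set $\mathcal B$ with $Q(\mathcal B)=e^{-n}$, and let every $p_k$ equal
$$p=1-n^{-2}+n^{-2}e^n\mathbf 1_{\mathcal B}.$$
This density corresponds to a nonnegative objective function taking two values. Convexity of relative entropy gives $D(P_k\|Q)\le1/n$.

The integral of $p^A$ over $\mathcal B$ is at least $n^{-2A}e^{n(A-1)}$, which diverges. Its integral over the complement is at most one. Thus $S(\mathcal B)\to1$, and (1) gives $D(S\|Q)\to\infty$. ∎

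## Appendix D: Proof of Lemma 5

The claim is trivial if $g$ is constant. Otherwise, let $T(u)=Q(g\ge u)$. It suffices to prove that, for every $b\ge0$,
$$T(-b-3)\le e^{-b}\quad\Longrightarrow\quad\delta\ge b.\tag{15}$$
Indeed, if $T(-\delta-3)<e^{-\delta}$, then the premise of (15) holds for some $b>\delta$, which is a contradiction.

Assume the premise of (15). Since $\mathbb E[e^g]=1$, it holds that $T(0)>0$. By Lemma 1, the nonincreasing concave function $\log T$ has a supergradient $-\kappa\le0$ at $-b-3$. Therefore,
$$T(u)\le\min\{1,\ e^{-b-\kappa(u+b+3)}\}\qquad\text{for all }u.\tag{16}$$

Fubini's theorem gives $\int e^uT(u)\,\mathrm du=1$ and $\int ue^uT(u)\,\mathrm du=\delta-1$. Let $\mu$ be the probability measure with density $te^{-t}$ on $(0,\infty)$, and let $\tau=2b+3$. Discarding the range $u>b$, substituting $u=b-t$, and using (16) gives
$$\delta-1-b=\int(u-b)e^uT(u)\,\mathrm du\ge-\int\min\{e^b,e^{\kappa(t-\tau)}\}\,\mathrm d\mu(t).\tag{17}$$
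It remains to show that the last integral is at most one.

Let $\psi(w)=1-e^{-\kappa w}$, which is nonnegative, nondecreasing, and concave on $[0,\infty)$. Considering separately the cases $\kappa w\le b$ and $\kappa w>b$ shows that
$$\min\{e^b,e^{\kappa w}\}-1\le e^b\psi(w)\qquad\text{for all }w\ge0.$$
Thus the last integral in (17), minus one, is at most
$$e^b\int_{t>\tau}\psi(t-\tau)\,\mathrm d\mu(t)-\int_{t\le\tau}\psi(\tau-t)\,\mathrm d\mu(t).\tag{18}$$

Direct integration gives $\mu(t>\tau)=(\tau+1)e^{-\tau}$. The conditional mean of $t-\tau$ given $t>\tau$ is $(\tau+2)/(\tau+1)\le5/4$. By Jensen's inequality, the first term of (18) is at most
$$(2b+4)e^{-b-3}\,\psi(5/4)\le4e^{-3}\,\psi(5/4)\le\tfrac15\psi(5/4).$$
Since $\tau\ge3$, the second integral in (18) is at least
$$\mu(t\le7/4)\,\psi(5/4)=\big(1-\tfrac{11}4e^{-7/4}\big)\psi(5/4)\ge\tfrac12\psi(5/4).$$
Hence (18) is nonpositive, and (17) gives $\delta\ge b$. ∎

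## Appendix E: Proof of Theorem 4

### Part 1

It may be assumed that the sets are compact. To see this, intersect them with a large ball and decrease each $a_k$ slightly, and then use the continuity of $I$ in its first argument. Having positive measure, the sets have nonempty interiors. Define
$$\Lambda_k(v)=\log\int_{\mathcal A_k}e^{\langle v,y\rangle}\,\mathrm dQ(y),\qquad\Lambda_k^*(x)=\sup_v\{\langle v,x\rangle-\Lambda_k(v)\}.$$

The function $\Lambda_k$ is smooth and has a positive definite Hessian. Its gradient maps $\mathbb R^d$ bijectively onto the interior of $\mathcal A_k$ [12, Theorem 3.6]. Hence $\Lambda_k^*$ is finite and smooth on that interior, where $\nabla\Lambda_k^*=(\nabla\Lambda_k)^{-1}$.

At any other point $x$, there is a vector $u\ne0$ such that $\langle u,y-x\rangle<0$ for almost every $y\in\mathcal A_k$. Taking $v=tu$ with $t\to\infty$ shows that $\Lambda_k^*(x)=\infty$. Finally, $\Lambda_k^*$ is lower semicontinuous, being a supremum of affine functions.

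*Step 1: comparison with half-spaces.* For $v\ne0$, the half-space $\mathcal H=\{y:\langle v,y\rangle\le a_k\|v\|\}$ has measure $\Phi(a_k)\le Q(\mathcal A_k)$. Integrating the pointwise inequality
$$\big(\mathbf 1_{\mathcal A_k}(y)-\mathbf 1_{\mathcal H}(y)\big)\big(e^{\langle v,y\rangle}-e^{a_k\|v\|}\big)\ge0$$
gives
$$\Lambda_k(v)\ge m(a_k,\|v\|).\tag{19}$$
This also holds at $v=0$.

*Step 2: a common interior point.* Since $-r<a_1$, it follows from (19) and the observation after (2) that $\Lambda_1(v)+r\|v\|\to\infty$ as $\|v\|\to\infty$. Let $v_0$ minimize this function, and let $x_0=\nabla\Lambda_1(v_0)$. The optimality condition gives $\|x_0\|\le r$ and $\langle v_0,x_0\rangle=-r\|v_0\|$. By (19),
$$\Lambda_1^*(x_0)=-r\|v_0\|-\Lambda_1(v_0)\le I(a_1,-r),\tag{20}$$
and, for $k\ge2$,
$$\Lambda_k^*(x_0)\le\sup_v\{r\|v\|-m(a_k,\|v\|)\}=I(a_k,r).\tag{21}$$
These values are finite, so $x_0$ is interior to every $\mathcal A_k$.

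*Step 3: centering.* Consider the function
$$J(x)=\sum_k\Lambda_k^*(x)-\frac{K-1}2\|x\|^2.$$
It is lower semicontinuous, and it is finite exactly on the intersection of the interiors of the sets. This intersection is nonempty, bounded, and open. Hence $J$ attains its minimum at a point $x$ of it.

Put $v_k=\nabla\Lambda_k^*(x)$. Then $\nabla\Lambda_k(v_k)=x$, and the equation $\nabla J(x)=0$ reads
$$\sum_k(v_k-x)=-x.\tag{22}$$
Define the log-concave functions
$$f_k(z)=\mathbf 1_{\mathcal A_k}(x+z)\,e^{\langle v_k-x,\,z\rangle}.$$
Under the substitution $y=x+z$, the measure $f_k(z)\,\mathrm dQ(z)$ becomes
$$e^{\|x\|^2/2}\,\mathbf 1_{\mathcal A_k}(y)\,e^{\langle v_k,\,y-x\rangle}\,\mathrm dQ(y).$$
Since $\nabla\Lambda_k(v_k)=x$, it follows that
$$\int zf_k(z)\,\mathrm dQ(z)=0,\qquad\mathbb E[f_k]=e^{\|x\|^2/2-\Lambda_k^*(x)}.$$
By (22), the same substitution gives $\mathbb E[\prod_kf_k]=e^{\|x\|^2/2}\,Q(\bigcap_k\mathcal A_k)$. Lemma 3 now yields
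$$-\log Q\Big(\bigcap_k\mathcal A_k\Big)\le J(x)\le J(x_0)\le\sum_k\Lambda_k^*(x_0).$$
Together with (20) and (21), this proves (10). The particular case is $r=0$.

### Part 2

Let $a_k=\Phi^{-1}(e^{-\gamma_k})>0$ and $\sigma_k=\sigma(\gamma_k)>0$, and put $u=\boldsymbol\sigma/\|\boldsymbol\sigma\|$. For $\theta\in\mathbb R^K$, write $\xi=\langle u,\theta\rangle$ and define
$$\mathcal A_k=\{\theta:\theta_k-\xi u_k\le a_k\}.$$
Under $Q$, the variable $\theta_k-\xi u_k$ is centered Gaussian with variance $1-u_k^2\in(0,1)$. Since $a_k>0$, it follows that $Q(\mathcal A_k)\ge\Phi(a_k)=e^{-\gamma_k}$.

The event $\mathcal B=\bigcap_k\mathcal A_k$ depends only on the component of $\theta$ orthogonal to $u$, so it is independent of $\xi$. On $\mathcal B\cap\{-1/\|\boldsymbol\sigma\|\le\xi\le0\}$, it holds that $\theta_k\le a_k$ for all $k$ and $\langle\boldsymbol\sigma,\theta\rangle\ge-1$. Therefore,
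$$Q(\mathcal B)\Big(\Phi\big(1/\|\boldsymbol\sigma\|\big)-\tfrac12\Big)\le\mathbb E\Big[e^{1+\langle\boldsymbol\sigma,\theta\rangle}\prod_k\mathbf 1\{\theta_k\le a_k\}\Big]=\exp\Big(1-\sum_k\mathsf C(\gamma_k)\Big),$$
where the equality uses $m(a_k,\sigma_k)=-\mathsf C(\gamma_k)$.

The function $\Phi$ is concave on $[0,\infty)$ and $\Phi(1)-\frac12>\frac13$, so $\Phi(t)-\frac12\ge\min\{t,1\}/3$ for $t\ge0$. Hence
$$Q(\mathcal B)\le3e\,(1+\|\boldsymbol\sigma\|)\exp\Big(-\sum_k\mathsf C(\gamma_k)\Big).$$
Since $\log(3e)<3$, this proves (11). ∎
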